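# The Price of Patience and Collusion in Repeated Audits

Claude

*Autonomous unpublished manuscript*

**Abstract**

An organization that audits its employees rarely knows what they gain from violations. The standard way to learn an audit policy from their behavior assumes that they are impatient and do not collude. We remove both assumptions for a defender who can commit to a mechanism. The price depends on whether her benchmark policy deters violations or tolerates them.

For deterrence, suppose that legitimate work is exogenous and never fined, that occasional full audits are possible, and that the maximum fine exceeds the benefit per violation by a known margin. Let $q$ be a known bound on the rate of irrational play and on the rate of violations that the benchmark tolerates. For any class of $N$ policies, we obtain regret $O(T^{2/3}(\ln N)^{1/3}+T\sqrt q)$ over $T$ rounds in every Nash equilibrium, whatever the discount factors, coalitions and side payments. When $T^4\le N\le e^T$, some classes force this regret even against one myopic employee. For policies that inspect single tasks, the learnable classes are also the same in both cases: those of finite sequential fat-shattering dimension at every scale.

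If the benchmark may tolerate any amount of violation, collusion is expensive. For $k$ rational employees with fixed supermodular benefits, the best competitive ratio in subgame perfect equilibrium is at most $k+1$ and, for worst-case costs, $\Omega(k/\log^2k)$.

## 1 Introduction

Blocki, Christin, Datta and Sinha [1] model auditing as a repeated game. An organization (the defender) pays for inspection and punishment. An employee (the adversary) has a private benefit from violations and acts rationally, except for occasional trembles. Their defender learns the benefit by postponing her reaction until the employee no longer cares about it. The required delay diverges as the employee's discount factor tends to one. They also assume that employees act independently, and leave collusion open.

Delay remains the general method for learning from a forward-looking opponent, and its regret bounds grow with the opponent's patience [4, 5]. In pricing this is unavoidable [4]. We show that auditing is different when the aim is deterrence.

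Our main result (Theorem 1) is a mechanism that needs one fact about the employees' behavior: taken together, they lose little by playing. This holds in every Nash equilibrium with rare trembles, under any discounting and any collusion. We assume commitment, an exogenous legitimate workload that is never fined, occasional full audits, and a known margin between benefits and the maximum fine. Let $q$ be a known bound on the tremble rate. The mechanism has regret
$$O\big(T^{2/3}(\ln N)^{1/3}+T\sqrt q\big)$$
against each of $N$ given policies that tolerates violations at rate at most $q$. In the game of [1], under these assumptions, independent copies of the mechanism compete with the cheapest policy that deters all coalitions (Corollary 1).

Two further results show that, in the following senses, patience and collusion cost nothing here. For $T^4\le N\le e^T$ and a worst-case class, the bound is already optimal against one myopic employee (Theorem 2). For policies that inspect single tasks, a class is learnable against patient colluders exactly when it is learnable against one myopic employee (Theorem 3).

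The benchmark of [1] may also give up on deterrence when it is too costly. We study this benchmark for $k$ rational employees whose benefits are fixed and supermodular, so that their violations are complements. A ratchet mechanism is $(k+1)$-competitive in every subgame perfect equilibrium (Theorem 4). For worst-case costs, one hidden pair of patient colluders forces a ratio of $\Omega(\sqrt k)$, and one hidden coalition of logarithmic size forces $\Omega(k/\log^2k)$ (Theorem 5).

## 2 Overview

Consider a hospital in which a nurse can copy patient records and a billing clerk can turn them into false claims. The two share the proceeds and the fines. It may be enough to audit whichever of them is cheaper to watch, but the hospital knows neither the partnership nor its profit. If the hospital experiments, the pair can behave well until scrutiny falls, or commit decoy violations to draw it elsewhere.

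Our mechanism does not estimate their incentives. It scores each candidate policy by the fines that the policy would have imposed, minus a small multiple $\kappa$ of its cost, and it tracks the best score. Suppose that some candidate deters the pair, so that its fines would have covered their benefit. If the hospital overspends that candidate by $R$ while matching its score, the actual fines exceed the benefit by about $\kappa R$. Misleading the hospital is therefore possible only at a proportional loss. Employees can always work honestly instead, so no degree of patience makes that loss attractive.

This argument fails when the best policy leaves some violations profitable. A coalition that could be deterred then gains by passing for one that cannot. Section 6 measures the damage.

## 3 Model

### 3.1 The Audit Process

The defender publishes a mechanism and follows it for $T$ rounds. In each round the employees perform tasks, and the defender sees a log of those tasks. She audits the log and fines the violations that are detected. Employees may observe all past play, but not the random coins of the current audit.

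### 3.2 Formal Description

**Logs.** The log $\ell_t$ of round $t$ lists at most $U$ tasks with their visible features. A hidden subset $Y_t$ of them are violations. Put $V_t=|Y_t|/U$ and $V=\sum_tV_t$. Total fines and benefits are measured in units of $U$ times the maximum fine.

**Policies.** An audit policy $\pi$ maps a log to possibly random inspections and fines. The defender knows three of its properties:

- the probability $d_\pi(\ell,j)$ that task $j$, if it is a violation, is detected within the round;
- the expected fine $f_\pi(\ell,j)$ on that violation, as a fraction of the maximum fine, so that $0\le f_\pi\le d_\pi\le1$;
- the expected cost $c_\pi(\ell)\in[0,1]$ of inspection and punishment.

Detections within a round may be correlated. Legitimate tasks are never fined. The defender can always use the *sweep*, a policy with $d=f=1$. We write
$$F_t(\pi)=\frac1U\sum_{j\in Y_t}f_\pi(\ell_t,j)$$
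for the fine that $\pi$ would impose in round $t$, and $\Phi$ for the total fine actually imposed.

**Environment.** The environment is unknown to the defender. It specifies a random state of nature, what each employee learns about that state, and which actions are available. The state and the employees' actions determine the logs, the violations, and the joint benefit $B_t$ of each round. Put $B=\sum_tB_t$. We make two assumptions.

1. *Margin.* We have $0\le B_t\le\beta V_t$ for a known $\beta<1$. Put $g=1-\beta$.
2. *Exogenous workload.* The state of nature determines the log $\ell_t^0$ that results if nobody violates in round $t$, and $|c_\pi(\ell_t)-c_\pi(\ell^0_t)|\le V_t$ for every $\pi$.

Benefits may otherwise vary with time and depend on the violations of many employees in any way.

**Loss and regret.** The defender's loss is her audit cost plus the harm from violations. The harm in round $t$ lies in $[0,LV_t]$ for a known $L$. Define
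$$C(\pi)=\mathbb E\sum_tc_\pi(\ell_t^0),\qquad \mathrm{Reg}(\pi)=\mathbb E[\text{loss}]-C(\pi).$$

**Deterrence.** Imagine a planner who pools the employees' information and controls all their actions. Let $G(\pi)$ be the supremum of her expected benefit minus fines when $\pi$ is used in every round. We say that $\pi$ *deters* if $G(\pi)=0$. The planner can privately simulate any mechanism and any play against it. Hence, under every mechanism and behavior,
$$\mathbb EB\le\mathbb E\sum_tF_t(\pi)+G(\pi).\tag{1}$$

We say that $\pi$ *tolerates rate $q$* if some optimal response of the planner has $\mathbb EV\le qT$. In that case $G(\pi)\le qT$, and the loss from committing to $\pi$ against that response is within $(L+1)qT$ of $C(\pi)$. Our regret bounds therefore also hold against what $\pi$ would have achieved had the employees responded to it.

**Basic audits.** Two results concern the following special case. A log is either empty, at no cost, or one task with features $z$ from a countable set. A policy inspects the task with probability $\pi(z)$, and $d_\pi=f_\pi=c_\pi=\pi(z)$. A mechanism may use any such policy. Each violation causes harm $1$.

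## 4 Equilibrium

A repeated game among colluding employees can have many equilibria. We use a property that they all share.

**Definition 1.** For $S\ge0$, the employees' behavior is *$S$-solvent* if $\mathbb E[B-\Phi]\ge-S$.

A *player* is an employee, or a coalition that acts as one. Player $a$ performs at most $U_a$ tasks per round, where $\sum_aU_a\le U$. Her payoff in a round is her nonnegative share of $B_t$, minus the fines on her tasks, plus net side payments. Players may communicate freely. Side payments are voluntary and sum to zero.

Each player either is myopic or weights the rounds by her own sequence $\gamma_1\ge\dots\ge\gamma_T>0$. This includes full patience. A myopic player optimizes each round separately. As in [1], a player *trembles* in each round with probability at most $\epsilon$, given the past, and her tasks are then chosen arbitrarily.

**Lemma 1.** *Under any mechanism, every Nash equilibrium among the players is $\epsilon T$-solvent.*

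The proof uses only the deviations in which a player stops violating and stops paying others from some round onward. All proofs appear in Appendix A.

## 5 Learning to Deter

### 5.1 The Mechanism

**Algorithm 1: Auditing at a fixed exchange rate**

*Require:* a class $\Pi$ of $N$ policies and $\mu\in(0,1/2]$.

Set $\eta=g\mu/8$, $\kappa=g\mu/(4(L+1))$, and $w_1(\pi)=1$ for all $\pi$. In round $t$:

1. Let $p_t$ be the distribution proportional to $w_t$, and read the log $\ell_t$.
2. With probability $\mu$, sweep. Otherwise apply a policy drawn from $p_t$.
3. For each task $j$, compute $r_{t,j}=\mu+(1-\mu)\sum_\pi p_t(\pi)d_\pi(\ell_t,j)$.
4. For each $\pi$, set
$$\hat F_t(\pi)=\frac1U\sum_{\text{detected violations }j}\frac{f_\pi(\ell_t,j)}{r_{t,j}},\qquad w_{t+1}(\pi)=w_t(\pi)\,\frac{e^{-\eta\kappa c_\pi(\ell_t)}}{1-\eta\hat F_t(\pi)}.$$

**Theorem 1.** *In the model of Section 3, let $N\ge2$. For every $S$-solvent behavior and every $\pi\in\Pi$, Algorithm 1 satisfies*
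$$\mathrm{Reg}(\pi)\le2\mu T+\frac{4(L+1)\,(G(\pi)+2S)}{g\mu}+\frac{64(L+1)\ln N}{g^2\mu^2}.$$
*Given $q\in[0,1]$, take $\mu=\min\{1/2,\ (\ln N/T)^{1/3}+\sqrt q\}$. Whenever $S\le qT$ and $G(\pi)\le qT$,*
$$\mathrm{Reg}(\pi)=O\big(T^{2/3}(\ln N)^{1/3}+T\sqrt q\big).$$
*If $\Pi$ contains the sweep, then $\mathbb EV$ obeys the same bound. The constants depend only on $\beta$ and $L$.*

By Lemma 1, this covers every Nash equilibrium with $\epsilon\le q$. The sweeps keep the estimates $\hat F_t$ bounded. They also add a surcharge to each violation, which pays in the analysis for both its harm and the estimation error it causes.

We next apply the result to the game of [1]. There is one base game for each of $n$ employees and $K$ violation types. We take each base game to have exactly $U$ tasks per round and the linear violation loss of [1]. The defender inspects a fraction $\alpha$ of the tasks and sets a fine $P\le P_f$, at a known cost that is nondecreasing in both. A violation is detected with known probability $\nu(\alpha)+p(1-\nu(\alpha))$, where $\nu$ describes internal detection and $p$ external detection. We assume that the fine $P_f$ does not end the game and that the budget allows sweeps. Losses and benefits are averaged over the $nK$ games.

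**Corollary 1.** *In this game, let the joint benefits be arbitrary subject to the margin assumption, and let $\epsilon$ be known. There is a mechanism, made of one independent copy of Algorithm 1 per base game, whose regret in every Nash equilibrium is*
$$O\big(T^{2/3}(\ln(2UT))^{1/3}+T\sqrt\epsilon\big)$$
*against every deterring assignment of pairs $(\alpha,P)$ to the base games. The constant does not depend on $n$ or $K$.*

The cheapest such assignment may deter a coalition by watching only one member. The copies compete with it although they exchange no information. They need only share their parameters.

### 5.2 Optimality

**Theorem 2.** *Let $T\ge9$, $T^4\le N\le e^T$ and $q\in[0,1]$. There is a class of $N$ basic audit policies with the following property. For every mechanism there are an environment with $\beta=3/4$, a single myopic employee who never trembles, and a policy $\pi$ in the class that tolerates rate $q$, such that the mechanism's expected loss exceeds both $C(\pi)$ and the loss from committing to $\pi$ by*
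$$\Omega\big(T^{2/3}(\ln N)^{1/3}+T\sqrt q\big).$$
*The same bound holds with a deterring $\pi$ if the employee may tremble with probability $q$.*

The proof hides one slightly better policy among many of equal cost. A few tolerated violations, or a few trembles, can erase its statistical advantage.

Patience and collusion also leave unchanged which classes can be learned. Call a nonempty class of basic audit policies *learnable* against a family of behaviors if, for each $\beta<1$, there are mechanisms with regret at most $o(T)$. The bound must be uniform over environments, behaviors in the family, and deterring policies in the class.

The *sequential fat-shattering dimension* $\mathrm{fat}_\zeta(\Pi)$ [16] is the supremum of the depths $d$ with the following property. There are features $z_t$ and thresholds $s_t$, both functions of $\sigma_1,\dots,\sigma_{t-1}$, such that every $\sigma\in\{-1,1\}^d$ has a policy $\pi_\sigma\in\Pi$ with
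$$\sigma_t(\pi_\sigma(z_t)-s_t)\ge\zeta/2\quad\text{for all }t\le d.$$
For deterministic policies and $\zeta\le 1$, this is the Littlestone dimension.

**Theorem 3.** *For a nonempty class $\Pi$ of basic audit policies, the following are equivalent:*

1. *$\Pi$ is learnable against one myopic employee who never trembles.*
2. *$\Pi$ is learnable against all $0$-solvent behaviors.*
3. *$\mathrm{fat}_\zeta(\Pi)$ is finite for every $\zeta>0$.*

## 6 Learning What to Tolerate

We now let the benchmark tolerate any violations, and we drop the margin assumption. The model of this section is stationary and has no trembles.

**Defender.** There are $k$ employees. In each round the defender announces expected fines $x\in[0,1]^k$, at cost $\sum_ic_i(x_i)$. Each $c_i$ is continuous and nondecreasing, with $c_i(0)=0$. A set $Y$ of employees then violates and causes harm $h(Y)$, where $h$ is monotone and $h(\emptyset)=0$. Let $H>0$ be the largest harm. After the employees act, the defender may pay $D$ for a *survey*, which reveals $Y$ and imposes no fine. She knows $c_i$ and $h$.

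**Adversaries.** The employees are partitioned into coalitions. Coalition $J$ has a discount factor in $[0,1]$. When its members $Y\subseteq J$ violate, it receives
$$u_J(Y,x)=b_J(Y)-\sum_{i\in Y}x_i.$$
The benefit $b_J$ satisfies $b_J(\emptyset)=0$ and is *supermodular*:
$$b_J(Y\cup Y')+b_J(Y\cap Y')\ge b_J(Y)+b_J(Y').$$
This includes additive benefits and schemes that need several accomplices. The employees know the partition, benefits and discount factors, and observe past play. The defender knows none of these parameters. There are no payments between coalitions.

**Benchmark.** The maximizers of a supermodular function are closed under union, so each coalition has a largest best response to $x$. Let $A(x)$ be the union of these responses, and put
$$\mathrm{OPT}=\inf_x\Big[\sum_ic_i(x_i)+h(A(x))\Big].$$
This is the per-round loss of the best stationary policy of a fully informed defender, with ties broken against her.

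**Algorithm 2: Ratchet**

Set $m=\lceil T^{1/3}\rceil$ and start at level $\lambda=0$. In each round:

1. Announce $x_i(\lambda)=\max\{x\in[0,1]:c_i(x)\le\lambda\}$ for every $i$.
2. Survey with probability $1/m$.
3. If the survey shows that $h(Y)>\lambda$, raise $\lambda$ by $H/m$.

**Theorem 4.** *In the model of this section, in every subgame perfect equilibrium, the expected loss of Algorithm 2 is at most*
$$(k+1)\,T\cdot\mathrm{OPT}+O\big((kH+D)T^{2/3}\big).$$

Algorithm 2 spends as much on each employee as it is prepared to lose to the whole group. This looks wasteful, but it is nearly optimal. Call a mechanism *$(\rho,\xi)$-competitive* if, for every partition and all benefits and discount factors, at least one subgame perfect equilibrium has expected loss at most $T(\rho\cdot\mathrm{OPT}+\xi)$.

**Theorem 5.** *The following bounds hold for every $T$ and every $(\rho,\xi)$-competitive mechanism, even if surveys are free.*

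*(a) For $k=1$, cost $c(x)=x$ and unit harm, $\rho\ge(1-\xi)/\ln2$.*

*(b) Let $m\ge1$ and $s\ge4m$ be integers, and let $k\ge ms+1$. There are linear costs and an additive harm such that $\xi\le1/4$ implies*
$$\rho\ge\frac12\Big(\frac{s}{4m}\Big)^{m/(m+1)}.$$
*This holds even if all coalitions but one are singletons and that one has at most $m+1$ members.*

Take $s=\lfloor(k-1)/m\rfloor$. Then $m=1$ gives $\rho=\Omega(\sqrt k)$, and $m=\lceil\log_2k\rceil$ gives $\rho=\Omega(k/\log^2k)$. For one employee, the best asymptotic ratio over worst-case costs lies between $1/\ln2\approx1.44$ and $2$.

The proof of (b) repeatedly lets a coalition recruit an accomplice on whom the mechanism spends little. The enlarged coalition can imitate the old one, so most of the harm continues. A fully informed defender, however, could stop it more cheaply after each step.

## 7 Predictions and Interventions

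*Prediction 1: A spell of good conduct buys little.* Blocki et al. [1] describe a trust trap, in which an employee earns lax auditing and then exploits it. Under the hypotheses of Theorem 1, with the sweep in the class, the bound on $\mathbb EV$ limits the expected harm and profit from all such schemes together.

*Suggested Intervention 1:* Let scrutiny decay gradually, and use the same exchange rate between fines and audit costs for every employee.

*Prediction 2: Tolerated minor violations give cover to serious ones.* In the proof of Theorem 5(b), the accomplices look exactly like colleagues whose violations are harmless.

*Suggested Intervention 2:* Confine the opportunities for collusion to small, known groups. If harm is additive across groups, one ratchet per group has a ratio of at most one plus the largest group size.

## 8 Related Work

**Auditing.** Regret minimizing audits [2] allow arbitrary adversaries, but compare policies on the violations that actually occurred. That benchmark gives a policy no credit for deterrence. Audit games [3] assume known utilities. Das, Yu and Zhang [9] learn audit policies under unknown priors. Ebrahimi and Franceschetti [10] learn deterrence from agents drawn afresh in each round, and obtain rates of $\sqrt T$ and $T^{2/3}$ in that setting. Dai, Blanchard and Jaillet [11] use audits to allocate resources among long-lived agents, and Csóka [12] gives prior-free collusion-proof dynamic mechanisms. Both pursue allocative objectives.

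**Learning from Strategic Agents.** The closest general framework is that of Haghtalab, Lykouris, Nietert and Wei [5]. It handles broad families of Stackelberg games, with regret that grows with the agent's discounted horizon. Theorem 1 has no such dependence and permits collusion, but it needs a safe outside option and a benchmark that nearly deters. Imitation arguments against patient agents appear in [4, 6], and Theorem 5 builds on that idea. Arunachaleswaran, Collina and Schneider [7] optimize a learning algorithm against one patient opponent drawn from a known finite set of types.

Zhang, Lin, Chen and Sandholm [8] are closest in technique. They learn the utilities of no-regret agents by playing a zero-sum game in payments against them. Our employees need not have low regret, their violations are hidden, and their utilities are never identified. Chassang [18] uses regret methods to build prior-free dynamic contracts. Bounding a defender's loss by an attacker's expenditure is the theme of resource-competitive algorithms [22].

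**Techniques.** Algorithm 1 combines importance-weighted exponential weights [13], one-sided feedback [14], and a Lagrangian treatment of a long-run constraint [15]. The expert construction in Theorem 3 is from [16, 17]; we include its proof for completeness. Algorithm 2 uses rent-or-buy balancing [21] and the lattice arguments of Topkis [20].

## 9 Conclusion

Under the assumptions of Section 3, the cheapest deterring policy can be matched without relying on impatience or independence. In the stationary supermodular model, competing with policies that tolerate violations costs a factor nearly linear in the number of possible colluders.

Several questions remain. Theorems 4 and 5 differ by a factor of order $\log^2k$. Theorem 2 concerns large classes, so it does not show that Corollary 1 is tight. Algorithm 1 needs a bound on $q$ and takes time linear in $N$ per round. Finally, our benchmarks are stationary, whereas history-dependent threats can be cheaper against an employee who is known to be patient [19].

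## A Proofs

### A.1 Solvency and the Upper Bound

**Reminder of Lemma 1.** *Every Nash equilibrium of the game in Section 4 is $\epsilon T$-solvent.*

*Proof.* Fix a player $a$. Let $m_t$ be her expected payoff in round $t$ plus $\epsilon U_a/U$.

Suppose that from round $s$ onward she intends no violation and makes no payment. Earlier rounds are unaffected. From round $s$ on she is fined only when she trembles, so her expected payoff is at least $-\epsilon U_a/U$ per round, whatever the others do. This deviation is not profitable, and hence
$$M_s:=\sum_{t\ge s}\gamma_tm_t\ge0\quad\text{for every }s.$$
With the convention $1/\gamma_0=0$,
$$\sum_tm_t=\sum_s\Big(\frac1{\gamma_s}-\frac1{\gamma_{s-1}}\Big)M_s\ge0.$$
For a myopic player, each $m_t$ is itself nonnegative. Summing over players cancels the side payments and gives $\mathbb E[B-\Phi]+\epsilon T\ge0$. □

Write $\bar F_t=\sum_\pi p_t(\pi)F_t(\pi)$ and $\bar c_t=\sum_\pi p_t(\pi)c_\pi(\ell_t)$, and put
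$$E_0=\frac{\eta\kappa^2T}{2}+\frac{2\ln N}{\eta}.$$

**Lemma 2.** *For every behavior, and even if the policies depend on earlier logs,*
$$\mathbb E\max_{\pi\in\Pi}\sum_t\big(F_t(\pi)-\kappa c_\pi(\ell_t)\big)\le\mathbb E\sum_t(\bar F_t-\kappa\bar c_t)+4\eta\,\mathbb EV+E_0.$$

*Proof.* Let $\mathbb E_t$ condition on everything before the audit of round $t$, including $\ell_t$ and $Y_t$. A violation $j$ is detected with probability $r_{t,j}$, so $\mathbb E_t\hat F_t(\pi)=F_t(\pi)$. Also $0\le\eta\hat F_t(\pi)\le\eta/\mu\le1/2$.

The sum defining $\hat F_t$ has at most $U$ terms. By Cauchy–Schwarz,
$$\mathbb E_t\sum_\pi p_t(\pi)\hat F_t(\pi)^2\le\frac1U\sum_{j\in Y_t}\frac{\sum_\pi p_t(\pi)f_\pi(\ell_t,j)^2}{r_{t,j}}\le2V_t,$$
where the last step uses $f^2\le d$ and $\mu\le1/2$.

For $a\in[0,1/2]$ and $b\in[0,1]$,
$$\frac{e^{-b}}{1-a}\le\Big(1-b+\frac{b^2}2\Big)(1+a+2a^2)\le1+a+2a^2-b+\frac{b^2}2.$$
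Apply this to each weight update, and let $W_t=\sum_\pi w_t(\pi)$. Since $\ln(1+y)\le y$ and $W_1=N$,
$$\mathbb E\ln W_{T+1}\le\ln N+\eta\,\mathbb E\sum_t(\bar F_t-\kappa\bar c_t)+4\eta^2\,\mathbb EV+\frac{\eta^2\kappa^2T}2.\tag{2}$$

For the other direction, define
$$Z(\pi)=\prod_t\big(1-\eta\hat F_t(\pi)\big)e^{\eta F_t(\pi)}.$$
Each factor is positive and has conditional mean $(1-\eta F_t(\pi))e^{\eta F_t(\pi)}\le1$. Thus $\mathbb EZ(\pi)\le1$, and Jensen's inequality gives $\mathbb E\max_\pi\ln Z(\pi)\le\ln N$. For every $\pi$,
$$\ln W_{T+1}\ge\ln w_{T+1}(\pi)=\eta\sum_t\big(F_t(\pi)-\kappa c_\pi(\ell_t)\big)-\ln Z(\pi).$$
Hence $\eta$ times the left side of the lemma is at most $\mathbb E\ln W_{T+1}+\ln N$. Now use (2). □

**Lemma 3.** *Suppose that the behavior is $S$-solvent and that a policy $\pi$, not necessarily in $\Pi$, satisfies*
$$\mathbb E\sum_t\big(F_t(\pi)-\kappa c_\pi(\ell_t)\big)\le\mathbb E\sum_t(\bar F_t-\kappa\bar c_t)+\frac{3g\mu}4\,\mathbb EV+E.\tag{3}$$
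*Then $\mathrm{Reg}(\pi)\le\mu T+(G(\pi)+2S+E)/\kappa$.*

*Proof.* The fines actually imposed satisfy
$$\mathbb E\Phi=(1-\mu)\,\mathbb E\sum_t\bar F_t+\mu\,\mathbb EV.\tag{4}$$
Combining (1) and the margin assumption with weights $1-\mu$ and $\mu$ gives
$$\mathbb EB\le(1-\mu)\Big(\mathbb E\sum_tF_t(\pi)+G(\pi)\Big)+\mu\beta\,\mathbb EV.$$
Solvency says that $\mathbb E\Phi\le\mathbb EB+S$. Since $1\le1/(1-\mu)\le2$, we obtain
$$\mathbb E\sum_t\big(\bar F_t-F_t(\pi)\big)\le G(\pi)+2S-g\mu\,\mathbb EV.$$
Substitute this into (3) and use $g\mu/4=\kappa(L+1)$:
$$\mathbb E\sum_t\big(\bar c_t-c_\pi(\ell_t)\big)+(L+1)\,\mathbb EV\le\frac{G(\pi)+2S+E}{\kappa}.$$
The expected loss is at most $\mathbb E\sum_t\bar c_t+\mu T+L\,\mathbb EV$. The workload assumption gives $C(\pi)\ge\mathbb E\sum_tc_\pi(\ell_t)-\mathbb EV$. Subtracting proves the claim. □

**Reminder of Theorem 1.** *Against $S$-solvent behavior, Algorithm 1 satisfies the regret and violation bounds of Section 5.1.*

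*Proof.* Since $4\eta=g\mu/2$, Lemma 2 gives (3) with $E=E_0$. Moreover,
$$\frac{E_0}{\kappa}=\frac{\eta\kappa T}2+\frac{2\ln N}{\eta\kappa}\le\mu T+\frac{64(L+1)\ln N}{g^2\mu^2}.$$
Lemma 3 yields the first bound. If the tuned $\mu$ is less than $1/2$, then $q\le\mu^2$ and $\ln N\le\mu^3T$, so every term is $O(\mu T)$. If $\mu=1/2$, the trivial bounds $\mathrm{Reg}(\pi)\le(L+1)T$ and $V\le T$ suffice.

For the violations, apply Lemma 2 to the sweep, which has $F_t=V_t$:
$$\mathbb EV-\kappa T\le\mathbb E\sum_t\bar F_t+4\eta\,\mathbb EV+E_0.$$
By (4) and $\bar F_t\le V_t$, we have $\mathbb E\sum_t\bar F_t\le\mathbb E\Phi\le\beta\,\mathbb EV+S$. As $4\eta\le g/4$,
$$\frac{3g}4\,\mathbb EV\le\kappa T+S+E_0,$$
and the right side is $O(\mu T)$ when the tuned $\mu$ is less than $1/2$. □

**Reminder of Corollary 1.** *In the game of [1], under the assumptions of Section 5.1, independent copies of Algorithm 1 compete with every deterring assignment.*

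*Proof.* In each base game, use the $N=(U+1)(T+1)$ policies with $\alpha U\in\{0,\dots,U\}$ and $P/P_f\in\{0,1/T,\dots,1\}$. Give all copies the same $\mu$, tuned with $q=\epsilon$.

Let $\pi$ be a deterring assignment. Round each of its fines down to the grid. This does not increase the cost, and it lowers the total fine in each game by at most $1$. Apply Lemma 2 in each game and average. This gives (3) for the averaged quantities, with $E=E_0+1$.

The proof of Lemma 3 uses the mechanism only through (4) and the bound on its expected loss. Both hold in each game, and therefore on average. The proof uses (1), the margin and solvency only for the workforce as a whole. So Lemma 3 applies with $G(\pi)=0$ and $S=\epsilon T$. The calculation in Theorem 1 finishes the proof, since the extra term $1/\kappa$ is $O(T^{1/3})$. □

### A.2 Optimality

**Reminder of Theorem 2.** *For $T\ge 9$ and $T^4\le N\le e^T$, some class forces regret $\Omega(T^{2/3}(\ln N)^{1/3}+T\sqrt q)$ against one myopic employee.*

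*Proof.* **The environments.** Features lie in $\{-1,1\}^N$, and the policies are $\pi_i(z)=(1+z_i)/2$. Fix $\Delta\in(0,1/64]$ and an index $i$ known to the employee.

In each round she has one legitimate task with uniform features, so $C(\pi_i)=T/2$. She may replace it by a *plain* violation, which has uniform features and benefit $1/2$. With probability $\Delta$ she is also offered a *special* violation as an alternative. Its benefit $b$ is uniform on $[1/2,1/2+\Delta]$, and its features have density $1+\tau z_i$ relative to uniform. The tilt $\tau$ is independent of $b$, and we use two versions:

- **A:** $\tau=2\Delta$, with $\Delta=\frac1{64}(\ln N/T)^{1/3}$.
- **B** (for $q>0$): $\tau=-1$ with probability $2\Delta/(1+2\Delta)$ and $\tau=2\Delta$ otherwise, with $\Delta=\sqrt q/64$.

In both versions $\mathbb E|\tau|\le4\Delta$, and in version B we have $\mathbb E\tau=0$. Offers are independent across rounds. The employee sees $(b,\tau)$ before she chooses, and the features are drawn afterwards. She breaks ties in favor of compliance.

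Under $\pi_i$, a plain violation has expected fine $1/2$ and a special one has expected fine $(1+\tau)/2$. Only offers with $\tau=-1$ are profitable. These never occur in version A, and have probability at most $2\Delta^2\le q$ in version B. Thus $\pi_i$ tolerates rate $q$, and committing to it loses at most $T/2+\Delta^2T$.

**The loss in one round.** Let the defender learn after each round whether a violation occurred; this only helps her. By Kuhn's theorem, we may describe her mechanism by the probability $x_t(z)$ of inspecting features $z$, given the public history. For uniform $z$, put
$$\bar x_t=\mathbb E_z x_t(z),\qquad\hat x_{t,i}=\mathbb E_z[x_t(z)z_i].$$
Bessel's inequality gives $\sum_i\hat x_{t,i}^2\le\mathrm{Var}_z(x_t)\le1/4$.

A special violation has expected fine $\bar x_t+\tau\hat x_{t,i}$. With $\theta_t=\max\{\bar x_t,1/2\}$, the employee accepts it exactly when
$$b>\theta_t+\tau\hat x_{t,i}.\tag{5}$$
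Otherwise she commits a plain violation exactly when $\bar x_t<1/2$.

If $\bar x_t<1/2$, she surely violates and the loss is at least $1$. If $\bar x_t\ge1/2$, let $\varphi$ be the probability of a special violation. The expected loss is then at least $\bar x_t+\varphi/2$, because $1+\tau\hat x_{t,i}\ge1/2$. If in addition $\bar x_t<1/2+\Delta/4$ and $\hat x_{t,i}\le1/4$, she accepts every offer with $\tau=2\Delta$ and $b>1/2+3\Delta/4$, so $\varphi\ge\Delta/8$. In all cases the conditional expected loss is at least
$$\frac12+\frac{\Delta}{16}\,\mathbf 1\{\hat x_{t,i}\le1/4\}.\tag{6}$$

**The index stays hidden.** Draw $i$ uniformly. Consider a *blind* employee who uses the rule $b>\theta_t$ in place of (5). The features of her special violations have density $1+(\mathbb E\tau)z_i$.

Let $\mathbb E_0$ refer to the blind process in which all features are uniform. This process does not depend on $i$. Record the public history and the rounds with special violations. On these records, the blind process with index $i$ has likelihood ratio
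$$\Lambda_i=\prod_{t\text{ special}}\big(1+(\mathbb E\tau)z_{t,i}\big).$$
In version B, $\Lambda_i=1$. In version A, each round is special with conditional probability at most $\Delta$, so $\mathbb E_0\Lambda_i^2\le(1+4\Delta^3)^T\le\sqrt N$. By Cauchy–Schwarz,
$$\mathbb E_{\rm blind}|\hat x_{t,i}|=\frac1N\sum_i\mathbb E_0\big[\Lambda_i|\hat x_{t,i}|\big]\le N^{1/4}\sqrt{\frac1{4N}}\le\frac1{2T}.$$

Couple the true and blind processes until their rules first disagree. Given the history, the rules disagree in round $t$ with probability at most
$$\Delta\cdot\frac{\mathbb E|\tau|\,|\hat x_{t,i}|}{\Delta}\le4\Delta|\hat x_{t,i}|.$$
Summing along the blind process, they ever disagree with probability at most $2\Delta$. By Markov's inequality, in the true process
$$\Pr[\hat x_{t,i}>1/4]\le\frac2T+2\Delta\le\frac12.$$

By (6), some index $i$ forces expected loss at least $T/2+\Delta T/32$. This exceeds $T/2+\Delta^2T$ by at least $\Delta T/64$. Choosing the version with the larger $\Delta$ proves the first claim.

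For the second claim, give the violations with $\tau=-1$ zero benefit, so that $\pi_i$ deters. Treat the rounds in which they are offered as trembles, during which the employee still follows the rules above. These rounds have probability at most $q$, and the process is unchanged. □

**Reminder of Theorem 3.** *For basic audits, learnability against one myopic employee (1), learnability against all $0$-solvent behaviors (2), and finite dimension at every scale (3) are equivalent.*

*Proof.* **(2) implies (1).** A myopic employee who never trembles is $0$-solvent.

**(1) implies (3).** Suppose that $\mathrm{fat}_\zeta(\Pi)=\infty$, and take features $z_t$ and thresholds $s_t$ witnessing depth $T$. Necessarily $\zeta/2\le s_t\le1-\zeta/2$. Put $\beta=1-\zeta/4$, and define an environment for each sign sequence $\sigma$:

- If $\sigma_t=-1$, the log holds one legitimate task with features $z_t$, and no violation is possible.
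- If $\sigma_t=1$, the log is empty unless the employee commits a violation, which has features $z_t$ and benefit $s_t+\zeta/4$.

The policy $\pi_\sigma$ deters, and $C(\pi_\sigma)\le\sum_{t:\sigma_t=-1}(s_t-\zeta/2)$.

Draw $\sigma$ uniformly, and let the employee break ties in favor of compliance. Given the past, the probability $x$ that the mechanism would inspect $z_t$ does not depend on $\sigma_t$. If $x<s_t+\zeta/4$, she violates when $\sigma_t=1$, so the expected loss is at least $1/2\ge s_t/2$. Otherwise the expected cost of inspecting the legitimate task is at least $s_t/2$. The benchmark pays at most $s_t/2-\zeta/4$ in expectation. Hence some $\sigma$ forces regret at least $\zeta T/4$.

**(3) implies (2).** Fix $\mu$, and put $\zeta=g\mu/4$ and $d=\mathrm{fat}_\zeta(\Pi)$. For a nonempty $Q\subseteq\Pi$ and features $z$, split $Q$ into the buckets
$$Q_j=\{\pi\in Q:j\zeta\le\pi(z)<(j+1)\zeta\}.$$
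Two nonempty buckets $Q_j$ and $Q_{j'}$ with $j'\ge j+2$ cannot both have the dimension of $Q$. Otherwise, joining their witnesses under the root $z$ with threshold $(j+3/2)\zeta$ would give a greater depth. So some number $m(Q,z)\in[0,1]$ is within $\zeta$ of $\pi(z)$ for every $\pi$ in a bucket of full dimension.

An *expert* is a list of at most $d$ pairs $(t,j)$, with distinct rounds $t$ and integers $0\le j\le1/\zeta$. It starts with $Q=\Pi$. In an unlisted round it uses the policy $m(Q,\cdot)$. In a listed round it inspects with probability $j\zeta$. It then replaces $Q$ by the bucket $Q_j$ for the observed features, provided that the log and that bucket are nonempty. There are at most $(1+T(1+1/\zeta))^d$ experts.

Given $\pi$ and a sequence of logs, build a list in order of time. Whenever $m(Q,z)$ would differ from $\pi(z)$ by more than $\zeta$, list that round with the bucket of $\pi$. Each entry keeps $\pi$ in $Q$ and lowers the dimension, so there are at most $d$ entries. The resulting expert is within $\zeta$ of $\pi$ on every observed task.

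Run Algorithm 1 on the experts. Lemma 2 has the maximum inside the expectation, and $4\eta+\zeta=3g\mu/4$. It therefore gives (3) for every $\pi\in\Pi$, with $E=E_0+\kappa\zeta T$. By Lemma 3, the regret against any deterring $\pi$ is at most $2\mu T+O(\log T)$, where the constant depends only on $\mu$, $\beta$ and $\Pi$. Letting $\mu$ tend to zero slowly enough gives regret $o(T)$. □

### A.3 Tolerance

**Reminder of Theorem 4.** *In the model of Section 6, Algorithm 2 is $(k+1)$-competitive in every subgame perfect equilibrium, up to an additive $O((kH+D)T^{2/3})$.*

*Proof.* Fix $x^*$, and put $A=A(x^*)$ and $v^*=\sum_ic_i(x_i^*)+h(A)$. Let $\lambda^*$ be the least multiple of $H/m$ that is at least $\min\{v^*,H\}$. We first show that the level never exceeds $\lambda^*$.

This is clear if $\lambda^*=H$. Otherwise $\lambda^*\ge v^*$, so every level $\lambda\ge\lambda^*$ has $x(\lambda)\ge x^*$ and $h(A)\le\lambda$.

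Let $J$ be a coalition and let $Y\subseteq J$ with $Y\not\subseteq A$. Since $A\cap J$ is the largest best response to $x^*$,
$$u_J(Y\cup(A\cap J),x^*)<u_J(A\cap J,x^*).$$
Supermodularity then gives $u_J(Y,x^*)<u_J(Y\cap A,x^*)$. Raising fines can only widen this gap, so
$$u_J(Y,x(\lambda))<u_J(Y\cap A,x(\lambda))\quad\text{for all }\lambda\ge\lambda^*.\tag{7}$$

Let $u_J^*(\lambda)=\max_Yu_J(Y,x(\lambda))$, which is nonincreasing in $\lambda$. We claim that, after any history with level $\lambda\ge\lambda^*$, the level stays at $\lambda$ and each coalition earns $u_J^*(\lambda)$ in every remaining round.

Use backward induction. By the hypothesis, the continuation payoff of $J$ is a fixed nonnegative multiple of $u^*_J$ at the next level. Suppose that $J$ replaces a set $Y\not\subseteq A$ by $Y\cap A$. By (7), its current payoff strictly increases. By monotonicity of $h$, a rise in the level becomes no more likely, whatever the others do. Hence every coalition plays inside $A$.

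Given this, no choice inside $A$ can raise the level, because $h(A)\le\lambda$. So each coalition maximizes its current payoff over subsets of $A$. By (7), that maximum is $u_J^*(\lambda)$. This proves the claim. The level moves one step at a time, so it never exceeds $\lambda^*\le v^*+H/m$.

Call a round *bad* if its harm exceeds the current level. A bad round raises the level with probability $1/m$, and there are at most $m$ rises. The expected number of bad rounds is therefore at most $m^2$. In every round the announced fines cost at most $k\lambda$, and outside bad rounds the harm is at most $\lambda$. The expected loss is thus at most
$$(k+1)\,T\Big(v^*+\frac Hm\Big)+Hm^2+\frac{DT}m.$$
Take the infimum over $x^*$. □

**Reminder of Theorem 5.** *In the model of Section 6, competitive mechanisms obey (a) the lower bound for one employee and (b) the lower bound for one hidden coalition.*

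*Proof of (a).* A myopic employee with benefit $2$ always violates, and for her $\mathrm{OPT}\le1$. So against constant violation, the mechanism's average expected fine is at most $\rho-1+\xi$.

Let $W(b)$ be the best average payoff of a fully patient employee with benefit $b\in[0,1]$. She can always violate, so
$$W(1)\ge2-\rho-\xi.\tag{8}$$

The function $W$ is a supremum of affine functions of $b$ whose slopes are violation frequencies. It is therefore convex and Lipschitz, and $W(0)=0$. Wherever it is differentiable, every best response violates with frequency $W'(b)$ and pays average fines $bW'(b)-W(b)$.

Since $c(x)=x$, the audit cost is at least the fines paid. Also $\mathrm{OPT}\le b$ for $b<1$. Competitiveness gives, for almost every $b\in(0,1)$,
$$(1+b)W'(b)-W(b)\le\rho b+\xi.$$
Divide by $(1+b)^2$. The left side becomes the derivative of $W(b)/(1+b)$, and integration over $[0,1]$ gives
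$$\frac{W(1)}2\le\rho\Big(\ln2-\frac12\Big)+\frac\xi2.$$
Together with (8), this yields $\rho\ln2\ge1-\xi$. □

*Proof of (b).* There is one *leader*, who forms tier $0$, and there are tiers $1,\dots,m$ of $s$ employees each. An employee in tier $a$ has cost function $s^{m-a}x$. Any remaining employees have cost function $x$. The harm is $1$ if the leader violates and $0$ otherwise.

Put $\theta=4m\rho/s$. If $\theta\ge1$, then $\rho\ge s/(4m)\ge1$ and the bound holds. Assume that $\theta<1$.

We construct instances $0,\dots,m$. Instance $a$ has a coalition $J_a$ containing one employee from each of the tiers $0,\dots,a$. Every other employee is a myopic singleton with benefit $2$, and so always violates. In each instance, fix an equilibrium that meets the competitive guarantee. Let $R_a$ be its average expected loss, and let $\varphi_a$ be the expected fraction of rounds in which all of $J_a$ violates. We maintain
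$$\varphi_a\ge1-\frac a{2m},\qquad R_a\le2\rho\,\theta^a.\tag{9}$$
The first inequality gives $R_a\ge\varphi_a\ge1/2\ge2\xi$. The competitive guarantee then implies $R_a\le2\rho\cdot\mathrm{OPT}_a$.

In instance $0$, the leader is also myopic with benefit $2$. Then $\varphi_0=1$ and $\mathrm{OPT}_0\le1$, so (9) holds.

Suppose that instance $a<m$ has been constructed. Let $\bar x_i$ be the time average of the expected value of $x_i$ in that instance. Choose $j$ in tier $a+1$ with the least $\bar x_j$. That tier costs at least $s\cdot s^{m-a-1}\bar x_j$ per round, and every member of $J_a$ has unit cost at least $s^{m-a}$. Therefore, with $J_{a+1}=J_a\cup\{j\}$,
$$\sum_{i\in J_{a+1}}\bar x_i\le\frac{R_a}{s^{m-a}}=:F.$$

In instance $a+1$, the coalition $J_{a+1}$ is fully patient. It earns $b=2mF$ when all its members violate, and nothing otherwise. This benefit is supermodular. By (9), $0<b\le4m\rho/s<1$.

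The coalition can reproduce the play of instance $a$: the old members follow their old strategy, and $j$ always violates. This earns at least $b\varphi_a-F$ per round. Its equilibrium payoff is at most $b\varphi_{a+1}$ per round, so
$$\varphi_{a+1}\ge\varphi_a-\frac Fb=\varphi_a-\frac1{2m}.$$

A fully informed defender can set $x_j$ just above $b$ and put an arbitrarily small positive fine on the leader. The leader then belongs to no best response. Hence
$$\mathrm{OPT}_{a+1}\le s^{m-a-1}b=\frac{2mR_a}s,\qquad R_{a+1}\le2\rho\cdot\mathrm{OPT}_{a+1}\le\theta R_a.$$
This establishes (9) for $a+1$.

At $a=m$, we obtain $1/2\le R_m\le2\rho\,(4m\rho/s)^m$. Therefore
$$\rho\ge4^{-1/(m+1)}\Big(\frac s{4m}\Big)^{m/(m+1)}\ge\frac12\Big(\frac s{4m}\Big)^{m/(m+1)}.\qquad\square$$
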